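# Detection Power Without the Optimal Policy: A Short Proof of the MarkTune Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

MarkTune watermarks a language model by rewarding responses whose log-likelihood gradient aligns with a secret Gaussian key. Its main theorem, due to Zhao, Wu and Block, bounds the probability that the detector misses text from the optimal KL-regularized policy. Their proof solves the optimization problem and recognizes the solution as a shift of the model weights. We prove the theorem, with the same constants, without doing either. Strong concavity supplies an envelope of total mass at least one, and a policy that exceeds this envelope anywhere can be improved by moving mass between two responses. The optimizer therefore lies below the envelope, and summing the envelope gives the bound. The argument also applies to some models that are not linear-softmax and to cross-entropy regularization.

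## 1 Introduction

A watermark lets the holder of a secret key test whether a text came from a particular language model. When the model is released openly, its users control decoding, so the signal has to be carried by the weights. GaussMark [2] adds a Gaussian key to one block of weights and detects it through the gradient of the log-likelihood. MarkTune [1] keeps this detector and fine-tunes the model with the detection signal as a reward.

The main theoretical guarantee for MarkTune is [1, Theorem B.3]. For a linear-softmax model with a strongly concave log-likelihood, it gives an explicit key dimension at which the optimal policy is detected with probability at least $1-\beta$. The proof begins by computing that policy, although the conclusion concerns only the mass it puts on one set.

This suggests a question: *can the detection power be read directly from optimality, without finding the optimizer?*

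**Our contribution.** We show that it can.

- *Proof.* We obtain the full theorem from an exchange of mass between two responses, followed by one sum and one Gaussian average (Theorem 3.1). The only fact about KL divergence that we use is the derivative of $t\log t$.
- *Steps removed.* We need no partition function for the reward, no Gibbs variational identity, no identification of the optimizer with a member of the model family, and no product measure on keys and responses.
- *Consequences.* The same proof works in models where that identification is false (Proposition 3.3). A small variant handles cross-entropy regularization, whose optimizer is not an exponential tilt (Proposition 3.4).

### 1.1 Related Work

The closest work is the proof of Zhao, Wu and Block [1, Appendix B.4], which is the only earlier proof of the theorem that we know. It derives the exponential-tilt formula for the optimizer, familiar from preference optimization [3], and rewrites the tilt as a shift of the weights. It then changes measure and bounds the likelihood ratio. This follows Block, Rakhlin and Sekhari [2, Proposition 3.4], who express the Type II error of GaussMark through a normalized tilt. Watermark design is posed as an optimization problem in other settings by Cai et al. [4] and Gloaguen et al. [5].

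The proof in [1] is already short, and we keep three of its ingredients: the tangent inequality for strongly concave functions, the bound on the reward when detection fails, and the final Gaussian integral. We read that integral as a convolution, which is only a convenience. What changes is how optimality is used. Moving mass between two coordinates is itself the classical way to derive optimality conditions on a simplex; see Gallager [6, Section 4.4]. Our observation is that an exchange against the tangent envelope gives everything the theorem needs.

## 2 Preliminaries

We fix the prompt and omit it from the notation. Responses are finite token strings, so they form a countable set $\mathcal Y$. Remark 3.2 covers continuous responses. The weights are $\theta=(\theta_{\rm wm},\theta_0)$, where $\theta_{\rm wm}\in\mathbb R^{d_r}$ is the watermarked block. All gradients are taken in this block, and all norms are Euclidean.

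**The test.** Let $p_{\rm ref}$ be the reference model, and suppose that its score $g(y)=\nabla\log p_{\rm ref}(y)$ is finite and nonzero. The key is $\xi\sim\mathcal N(0,\sigma^2I_{d_r})$. The detector reports a watermark when
$$
\psi(y,\xi):=\frac{\langle \xi,g(y)\rangle}{\sigma\|g(y)\|}\ \ge\ \tau_\alpha ,
$$
where $\tau_\alpha$ is the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. If $y$ is independent of $\xi$, then $\psi$ is standard normal, so the test has level $\alpha$. We say that a response is *missed* if $\psi<\tau_\alpha$.

**The population policy.** Given an anchor $q=p_{\theta^\star}$ and a coefficient $\lambda>0$, the objective is
$$
J_\xi(\pi)=\mathbb E_{y\sim\pi}\langle\xi,g(y)\rangle-\lambda D_{\rm KL}(\pi\,\|\,q). \tag{1}
$$
As in [1], $\pi$ ranges over the distributions on $\mathcal Y$ for which both terms are finite. Changing two probabilities keeps both terms finite.

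**Linear-softmax models.** These have the form
$$
p_\theta(y)\propto\exp\{\langle\theta_{\rm wm},\Phi_{\rm wm}(y)\rangle+\langle\theta_0,\Phi_0(y)\rangle\}
$$
for fixed features $\Phi_{\rm wm}$ and $\Phi_0$, with finite normalizing constants. The score of $p_\theta$ is $\Phi_{\rm wm}(y)-\mathbb E_{p_\theta}\Phi_{\rm wm}$. When $p_{\rm ref}$ and $q$ belong to the model, it follows that
$$
\nabla\log q(y)=g(y)+b,\qquad b:=\mathbb E_{p_{\rm ref}}\Phi_{\rm wm}-\mathbb E_q\Phi_{\rm wm}. \tag{2}
$$

**Strong concavity.** For $\eta>0$, a differentiable function $f$ is $\eta$-strongly concave if, for all $v$ and $u$,
$$
f(v+u)\le f(v)+\langle u,\nabla f(v)\rangle-\tfrac\eta2\|u\|^2. \tag{3}
$$

## 3 Detection Power: An Exchange Argument

The idea is to measure a policy against the exponential of the right side of (3), which we call the envelope. The objective improves whenever probabilities move toward the envelope. There is room for a whole distribution below it, so an optimal policy puts nothing above it.

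**Theorem 3.1** (Zhao, Wu and Block [1, Theorem B.3]). *Let $p_{\rm ref}$ and $q=p_{\theta^\star}$ belong to a linear-softmax model in which $\theta_{\rm wm}\mapsto\log p_{(\theta_{\rm wm},\theta_0^\star)}(y)$ is $\eta$-strongly concave for each $y$. Put $s=\sigma/\lambda$, and suppose that*
$$
M:=\mathbb E_{y\sim q}\,e^{\tau_\alpha s\|g(y)\|}<\infty .
$$
*Draw the key $\xi$, and then draw $y$ from a maximizer $\pi^\star_\xi$ of (1). Then*
$$
\Pr(\psi<\tau_\alpha)\le M\,(1+\eta s^2)^{-d_r/2}\exp\left\{\frac{s^2\|b\|^2}{2(1+\eta s^2)}\right\}. \tag{4}
$$
*In particular, the power of the level-$\alpha$ test is at least $1-\beta$ if*
$$
d_r\ \ge\ \frac{2\log M+\dfrac{\sigma^2\|b\|^2}{\lambda^2+\eta\sigma^2}+2\log(1/\beta)}{\log(1+\eta\sigma^2/\lambda^2)}. \tag{5}
$$

*Proof.* Fix the key, put $u=\xi/\lambda$, and define the envelope
$$
m(y)=q(y)\,e^{\langle u,g(y)\rangle}\,w(u),\qquad w(u)=e^{\langle u,b\rangle-\eta\|u\|^2/2}.
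$$
By (2) and (3),
$$
m(y)\ge p_{(\theta^\star_{\rm wm}+u,\,\theta_0^\star)}(y)\ \text{ for all } y,\qquad\text{so}\qquad \sum_y m(y)\ge1. \tag{6}
$$

*Step 1: $\pi^\star_\xi\le m$.* Up to an additive constant, $J_\xi(\pi)/\lambda$ equals
$$
\sum_yF_y(\pi(y)),\qquad F_y(t)=t+t\log\frac{m(y)}t,\quad F_y(0)=0 .
$$
Since $F_y'(t)=\log(m(y)/t)$, the value $F_y(t)$ strictly increases as $t$ moves toward $m(y)$. Suppose that $\pi^\star_\xi(y)>m(y)$ for some $y$. By (6), some $y'$ has $\pi^\star_\xi(y')<m(y')$. Moving a small amount of mass from $y$ to $y'$ increases both of their terms, which contradicts optimality.

*Step 2: sum over the missed responses.* A missed response has $\langle u,g(y)\rangle<\tau_\alpha s\|g(y)\|$. Hence
$$
\pi^\star_\xi(\psi<\tau_\alpha)\le\sum_{y\text{ missed}}m(y)\le M\,w(u). \tag{7}
$$

*Step 3: average over the key.* Let $\gamma_v$ be the density of $\mathcal N(0,vI_{d_r})$, so that $w(u)=\gamma_\eta(b-\eta u)/\gamma_\eta(b)$. Since $\eta u\sim\mathcal N(0,\eta^2s^2I_{d_r})$ and Gaussian variances add under convolution,
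$$
\mathbb E\,w(u)=\frac{\gamma_{\eta+\eta^2s^2}(b)}{\gamma_\eta(b)}=(1+\eta s^2)^{-d_r/2}\exp\left\{\frac{s^2\|b\|^2}{2(1+\eta s^2)}\right\}.
$$
This proves (4). Condition (5) says exactly that the right side of (4) is at most $\beta$. ∎

**Remark 3.2** (Continuous responses). For densities with respect to a $\sigma$-finite measure, sums become integrals and the two responses become two sets. If $\{\pi^\star_\xi>m\}$ has positive measure, then so does $\{\pi^\star_\xi<m\}$, by (6). Inside each, choose a set of finite positive measure on which $\pi^\star_\xi$, $|\log q|$, $\|g\|$ and $1/|\pi^\star_\xi-m|$ are bounded. Move a small amount of mass uniformly from the first set to the second. Both terms of (1) stay finite, and the integrand $F_y$ strictly increases on both sets.

**Scope of the result.** The proof uses the linear-softmax form only through (2). When the anchor is the reference model, (2) holds with $b=0$ in any differentiable model. This gives the following statement, whose first part is the other power theorem of [1].

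**Proposition 3.3.** *Let $p_\theta$ be any positive model whose log-likelihood is differentiable and $\eta$-strongly concave in $\theta_{\rm wm}$ for each $y$. Take $q=p_{\rm ref}=p_{\theta^\star}$. Then (4) holds with $b=0$ for each of the following generators:*

1. *the GaussMark model $p_{(\theta^\star_{\rm wm}+\xi,\,\theta^\star_0)}$, with $s=\sigma$ (this is [1, Theorem B.2]);*
2. *any maximizer of (1), with $s=\sigma/\lambda$.*

*In the second case, the maximizer can lie outside the model family.*

The proof is in Appendix A.1.

**Cross-entropy regularization.** The main experiments in [1] use a cross-entropy penalty, which the authors analyze locally because the tilt formula does not apply. The optimizer over all distributions is then known up to an implicitly defined constant; see Grill et al. [7]. The exchange argument does not need that constant.

**Proposition 3.4.** *Let $\mathcal Y$ be finite. Fix a key for which (6) holds, and suppose that*
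$$
\Delta:=\tfrac\eta2\|u\|^2-\langle u,b\rangle-\max_y\,\tau_\alpha s\|g(y)\|\ \ge\ 0 .
$$
*If $\pi$ maximizes $\mathbb E_\pi\langle\xi,g\rangle+\lambda\,\mathbb E_q\log\pi$ over all distributions on $\mathcal Y$, then*
$$
\pi(\psi<\tau_\alpha)\le \frac1{1+\Delta}.
$$

The proof is in Appendix A.2. In a linear-softmax model, (6) holds for a given key as soon as the log-likelihood is $\eta$-strongly concave on the segment from $\theta^\star_{\rm wm}$ to $\theta^\star_{\rm wm}+u$.

## 4 Conclusion

The MarkTune power guarantee follows from one pointwise fact: an optimal policy lies below the tangent envelope of the model. An exchange of mass between two responses proves this fact, and summing and averaging the envelope recovers the published constants. No formula for the optimizer is required.

## References

[1] Y. Zhao, Z. S. Wu and A. Block. MarkTune: Improving the quality-detectability trade-off in model-embedded LLM watermarking. arXiv:2512.04044. Theorem numbers refer to the NeurIPS 2026 version.

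[2] A. Block, A. Rakhlin and A. Sekhari. GaussMark: A practical approach for structural watermarking of language models. *International Conference on Machine Learning*, 2025. arXiv:2501.13941.

[3] R. Rafailov, A. Sharma, E. Mitchell, C. D. Manning, S. Ermon and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *Advances in Neural Information Processing Systems*, 2023.

[4] Z. Cai, S. Liu, H. Wang, H. Zhong and X. Li. Towards better statistical understanding of watermarking LLMs. arXiv:2403.13027, 2024.

[5] T. Gloaguen, R. Staab, N. Jovanović and M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754, 2026.

[6] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[7] J.-B. Grill, F. Altché, Y. Tang, T. Hubert, M. Valko, I. Antonoglou and R. Munos. Monte-Carlo tree search as regularized policy optimization. *International Conference on Machine Learning*, 2020.

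## A Additional Proofs

Theorem 3.1 does not depend on this appendix.

### A.1 Proof of Proposition 3.3

Since $\nabla\log q=g$, inequality (3) gives (6) with $b=0$. For the first generator, take $\lambda=1$. Then (6) already places the generator below $m$, and Steps 2 and 3 apply. For the second generator, all three steps apply unchanged.

For the last assertion, take $\mathcal Y=\mathbb R$ and
$$
p_\theta(y)\propto e^{-V(y-\theta)},\qquad V(y)=y^2/2+y^4/4,\qquad\theta^\star=0 .
$$
The log-likelihood is $1$-strongly concave, the score $g(y)=y+y^3$ is nonzero almost everywhere, and $M$ is finite. Let $\nu_u$ be the density proportional to $e^{u(y+y^3)-V(y)}$. Then $J_\xi(\pi)$ is a constant minus $\lambda D_{\rm KL}(\pi\,\|\,\nu_u)$, so $\nu_u$ is the maximizer. If $\nu_u=p_\theta$, the coefficients of $y^3$ in the exponents give $\theta=u$, while those of $y^2$ give $\theta=0$. Thus the maximizer lies outside the family for every nonzero key. ∎

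### A.2 Proof of Proposition 3.4

A maximizer is positive everywhere, since otherwise its objective is $-\infty$. Put $x(y)=\log(m(y)/q(y))$. Up to an additive constant, the objective divided by $\lambda$ is
$$
\sum_y\big[(x(y)-1)\,\pi(y)+q(y)\log\pi(y)\big].
$$
Its derivative in $\pi(y)$ is
$$
D(y)=\frac{q(y)}{\pi(y)}-(1-x(y))\ \ge\ \frac{q(y)}{\pi(y)}-\frac{q(y)}{m(y)},
$$
where the inequality is $1-x\le e^{-x}$.

Suppose that $D(y)<0$ for some $y$. Then $\pi(y)>m(y)$. By (6), some $y'$ has $\pi(y')<m(y')$, and hence $D(y')>0$. Moving a small amount of mass from $y$ to $y'$ improves the objective, a contradiction.

Therefore $(1-x(y))\,\pi(y)\le q(y)$ for all $y$. A missed response has $x(y)\le-\Delta$, so it satisfies $\pi(y)\le q(y)/(1+\Delta)$. Summing over the missed responses completes the proof. ∎

## B Limitations

**Exact optimization.** Like its original, Theorem 3.1 is a statement about a given maximizer. The argument in [1] also constructs that maximizer, and ours does not. All results here concern population policies and the unnormalized reward. They give no guarantee for a checkpoint reached after finitely many training steps.

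**Strong concavity.** We inherit the global strong-concavity hypothesis, which [1] presents as an idealization. It cannot hold on a finite response set, because (6) would give
$$
1\le\exp\big\{\|u\|\max_y\|g(y)+b\|-\tfrac\eta2\|u\|^2\big\}
$$
for arbitrarily large $u$. On a finite set, the bound (7) and Proposition 3.4 remain valid for each key that satisfies (6).
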